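# Augmented Rayleigh–Ritz projections versus guard vectors: the exact error ratio for large Gaussian blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Rayleigh–Ritz (ARR) procedure of Wen and Zhang filters $k$ vectors and then appends $p$ Krylov blocks. It has the convergence rate of subspace iteration on $m=(p+1)k$ vectors at a fraction of the filtering cost. We determine how much accuracy this saving gives up, for one projection from a Gaussian start in exact arithmetic. We fix $p$ and a filter that increases on the leading spectrum, and let $k\to\infty$. We assume that the number $q$ of filter steps grows faster than the logarithm of the matrix size, that the leading $m$ eigenvalues have an atomless limit distribution, and that two mild spacing conditions hold. Then the error of a Ritz vector is asymptotically distributed as a deterministic multiple of its error in subspace iteration. The multiplier is given by a polynomial that is balanced for the limit distribution, and it does not depend on the filter or on $q$. For evenly spaced eigenvalues and $p=1$, it runs from $1$ to $2.5366$ over the wanted eigenvectors. For large $p$ it is governed by a logarithmic potential. At the top eigenvector it grows exponentially in $p$ for a one-dimensional Weyl spectrum and decays exponentially for a three-dimensional one.

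## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Suppose that the first $k$ eigenpairs are wanted and that $k$ is large. A block eigensolver multiplies a random block by $\rho(A)^q$, where $\rho$ is a polynomial filter, and then performs a Rayleigh–Ritz projection. The classical remedy for slow convergence is to carry guard vectors. With $m>k$ columns in the block, the error in $u_i$ decays like $|\rho(\lambda_{m+1})/\rho(\lambda_i)|^q$.

Wen and Zhang [1] proposed a cheaper remedy; see also [2, 3]. They filter only $k$ columns, obtaining $X$, and project onto the range of $[X\;AX\;\cdots\;A^pX]$. Under a rank assumption, they proved that this subspace delivers the rate of a block with $m=(p+1)k$ columns. The constant in their bound contains the pseudo-inverse of a block Krylov matrix. They observed that the conditioning of this matrix tends to worsen with $p$, which is one reason for their default $p=1$.

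The two remedies have the same rate, and ARR applies the filter to $p+1$ times fewer vectors. The purpose of this work is to find out what is lost. How does the error of ARR compare with the error obtained from $m$ independently filtered vectors? An upper bound cannot answer this question, and ill-conditioning suggests that the loss might grow with $k$.

Our contributions are as follows. They concern a single projection from a Gaussian start in exact arithmetic, with $p$ fixed and $k\to\infty$, under assumptions (A1)–(A4) of Section 3.

1. The eigenvector error and the residual of the $i$th Ritz pair of ARR are, asymptotically in law, those of the guard-vector method multiplied by
$$c_p(\lambda_i)=\sqrt{\Pi(\lambda_*)/\Pi(\lambda_i)},\qquad \lambda_*=\lim\lambda_m .$$
Here $\Pi$ is a positive polynomial of degree $2p$, determined by the limit distribution of $\lambda_1,\dots,\lambda_m$. The eigenvalue error is multiplied by $c_p(\lambda_i)^2$ (Theorem 4.7).

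2. The comparison needs no upper limit on $q$, although the errors change character near $q\approx k$. Suppose the eigenvalues near $\lambda_m$ are evenly spaced. For $q\ll k$ the eigenvector error is asymptotic to $c_p(\lambda_i)(\rho(\lambda_{m+1})/\rho(\lambda_i))^q$. For $q\gg k$ this value is multiplied by the modulus of a Cauchy variable (Corollary 4.8).

3. We compute $c_1$ for an evenly spaced spectrum, and we find the exponential rate of $c_p$ as $p\to\infty$. Depending on the spectrum, deep augmentation can be far worse or far better than guard vectors (Section 5).

Section 2 reviews related results, and Section 3 sets up the comparison. The analysis is in Section 4. Section 5 studies the size of $c_p$, and Section 6 concludes.

## 2. Overview of Related Results

### 2.1. Subspace Iteration

Without augmentation, Gaussian starts are well understood. Halko, Martinsson and Tropp [4] bounded the error in terms of the oversampling. Dereziński, Liang, Liao and Mahoney [5] approximated the expected projector through a scalar equation, which appears below as (4.8). Wang and Townsend [6] derived the exact distribution of the largest principal angle.

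### 2.2. Random Block Krylov Subspaces

A Krylov space can be treated as a large, structured starting block, as Meyer, Musco and Musco do in [7]. Chen, Epperly, Meyer, Musco and Rao [8] bounded the smallest singular value of the square block Krylov matrix, with losses polynomial in its size and exponential in $p$. Following a conjecture of Shao [9], Kressner and Shao [10] obtained the optimal power of a $k$th-order eigenvalue gap, with a prefactor exponential in $m$.

These results bound the angle to the whole $m$-dimensional eigenspace from above. They cover small blocks, which our main theorems do not. They do not determine the error of a Ritz vector within a factor that stays bounded as $k$ grows. We determine its law within a factor $1+o(1)$. To pass from subspaces to Ritz vectors we refine an argument of Saad [11].

### 2.3. Self-Consistent Equations and Balanced Polynomials

The equality case of the matrix conditions in Lemma 4.2 is the usual self-consistent equation for Gram matrices of independent, non-identically distributed vectors; see [12], and [13] for block Wishart matrices. We claim no novelty for that equation. It describes the error when $q\ll k$. For $q\gg k$ the error can stay random, so a different argument is needed.

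The equation defining $\Pi$ is that of Tyler's scatter estimator [14] on the moment curve. The convexity argument for its uniqueness is known [15]. The same object is a balanced metric in the sense of Donaldson [16], and Proposition 5.1 is an elementary pointwise analogue of convergence theorems for such metrics [17].

## 3. The Two Projections and Our Asymptotic Framework

Throughout, $r=p+1$ and $m=rk$.

> **Algorithm 1 (ARR).** Draw $X_0\in\mathbb R^{n\times k}$ with independent standard Gaussian entries. Form $X=\rho(A)^qX_0$ and $\mathcal K=\operatorname{range}[X\;AX\;\cdots\;A^pX]$. Return the Ritz pairs $(\mu_l,y_l)$ of $A$ on $\mathcal K$, with $\mu_1\ge\mu_2\ge\cdots$ and the $y_l$ orthonormal.

> **Algorithm 2 (guard vectors).** Run Algorithm 1 with $m$ columns and no augmentation. Its outputs are written $\hat{\mathcal K}$, $\hat\mu_l$, $\hat y_l$.

We fix $p\ge1$ and $\rho$, and let $k\to\infty$. The matrix $A$, its size $n$, the exponent $q$ and a target index $i\le k$ may depend on $k$. We use the following assumptions.

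- **(A1)** The spectra lie in a fixed interval $[a,a']$. The measures $\frac1m\sum_{j\le m}\delta_{\lambda_j}$ converge weakly to an atomless measure $\nu$, and $\lambda_m\to\lambda_*$.
- **(A2)** For a constant $C_0>1$ we have $n\ge m+m/C_0$ and
$$\frac{|j-m|-C_0}{C_0\,m}\le|\lambda_j-\lambda_m|\le\frac{C_0|j-m|}{m}\qquad\text{for }|j-m|\le m/C_0 .$$
- **(A3)** For some $b\in[a,\lambda_*)$, both $\rho$ and $\rho'$ are positive on $[b,a']$, and $|\rho|\le\rho(b)$ on $[a,b]$. Moreover $q/\log n\to\infty$.
- **(A4)** The gap $\gamma_i=\min_{j\ne i}|\lambda_i-\lambda_j|$ satisfies $q^{-1}\log\gamma_i\to0$.

Assumption (A2) excludes a wide gap or a large cluster at $\lambda_m$. The conditions on $\rho$ hold for nonconstant Chebyshev polynomials of $[a,b]$, and for $\rho(t)=t$ when $a\ge0$. Given (A3), assumption (A4) holds whenever $\gamma_i$ exceeds a fixed negative power of $n$.

**Lemma 3.1.** *There is a vector $\phi(t)\in\mathbb R^r$, whose entries form a basis of the polynomials of degree at most $p$, such that*
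$$r\int\frac{\phi\phi^T}{\|\phi\|^2}\,d\nu=I,\qquad\|\phi(\lambda_*)\|=1.\tag{3.1}$$
*The polynomial $\Pi=\|\phi\|^2$ is unique. The identity is the unique minimizer of $G(B)=\int\log(\phi^TB\phi)\,d\nu$ on $\mathcal B=\{B\succ0:\det B=1\}$.*

*Proof.* First define $G$ with $\chi=(1,t,\dots,t^p)^T$ in place of $\phi$. Since $\nu$ is atomless, compactness gives $\delta\in(0,1)$ with $\nu\{|x^T\chi|<\delta\}\le1/(2r)$ for all unit vectors $x$. On $\mathcal B$, the least eigenvalue of $B$ is at least $\|B\|^{1-r}$. Taking for $x$ a top eigenvector of $B$, we get $G(B)\ge\frac12\log\|B\|+2\log\delta$. Hence a minimizer exists.

Any two points of $\mathcal B$ lie on a curve $B^{1/2}e^{sZ}B^{1/2}$, with $Z\ne0$ symmetric and traceless. Along this curve the integrand is the logarithm of a sum of exponentials in $s$. It is strictly convex for all but finitely many $t$, so the minimizer is the only stationary point.

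Stationarity reads $r\int\chi\chi^T/(\chi^TB\chi)\,d\nu=B^{-1}$. Thus $\phi=R\chi$ satisfies the first equation in (3.1) exactly when $R^TR$ is a multiple of the minimizer. The second equation fixes the multiple. ∎

We call $\Pi$ the *balanced polynomial*. It is positive on $\mathbb R$, and we define
$$c_p(\lambda)=\sqrt{\Pi(\lambda_*)/\Pi(\lambda)}=\Pi(\lambda)^{-1/2}.$$
We shall use one consequence of the lemma twice. If smooth functions converge to $G$ plus a constant, uniformly on compact subsets of $\mathcal B$, then they have stationary points on $\mathcal B$ that converge to $I$.

## 4. Analysis of the Error Ratio

### 4.1. Notation

Put $f_j=\rho(\lambda_j)^q$, $\phi_j=\phi(\lambda_j)$ and $v_j=f_j\phi_j$. The vectors $g_j=X_0^Tu_j$ are independent standard Gaussians in $\mathbb R^k$. We identify $\mathbb R^{k\times r}$ with $\mathbb R^m$ and set $a_j=g_jv_j^T$, so that $\langle a_j,E\rangle=g_j^TEv_j$. Then
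$$\mathcal K=\Big\{\sum_j\langle a_j,E\rangle\,u_j:\ E\in\mathbb R^{k\times r}\Big\}.\tag{4.1}$$
Let $P$ be the orthogonal projector onto $\mathcal K$, and let $\theta_j=\angle(u_j,\mathcal K)$. For $j\ne i$, let $\theta_j'$ be the corresponding angle after $v_i$ is replaced by zero. Sums involving $\theta_j'$ omit $j=i$.

Algorithm 2 is the case $r=1$, $\phi=1$, with block size $m$. Every lemma below applies to it as well, and its angles are written $\hat\theta_j$.

The letters $c,C$ denote positive constants independent of $k$. Assumptions (A1)–(A3) have three elementary consequences for large $k$.

First, $\lambda_i-\lambda_*\ge c$, because $i\le m/2$ and $\nu$ is atomless.

Second, $|f_l|\le f_m\le f_j$ for $j\le m\le l$, and
$$\frac{f_m^2}{f_j^2}\le e^{-cq(m-j-C)/m}\quad(j\le m),\qquad \frac{f_j^2}{f_m^2}\le e^{-cq\min\{(j-m-C)/m,\,1\}}\quad(j\ge m).\tag{4.2}$$
When $j-m$ stays bounded, we also have
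$$|\log(f_j^2/f_m^2)|\le Cq|j-m|/m.\tag{4.3}$$

Third, any $m$ of $a_1,\dots,a_{m+1}$ are almost surely linearly independent. Indeed, no value occurs more than $k$ times among $\lambda_1,\dots,\lambda_{m+1}$. If the coordinate vectors of $\mathbb R^k$ are assigned cyclically to the chosen $g_j$, the determinant factors into nonzero Vandermonde determinants (compare [8, 10]). It is therefore a nonzero polynomial in the $g_j$.

### 4.2. Technical Results

The first two lemmas hold for arbitrary vectors $v_j\in\mathbb R^r$ and any $k\ge r$. The first reduces the problem to an $r\times r$ random matrix. We write $d^*S=(\det S)^{-(r+1)/2}\,dS$ for the invariant measure on positive definite matrices. This measure is preserved by inversion.

**Lemma 4.1.** *For an index set $\mathcal I$ and $\varepsilon>0$, let $\Sigma=\varepsilon I_m+\sum_{j\in\mathcal I}a_ja_j^T$. Given the $g_j$, draw $E\in\mathbb R^{k\times r}$ from $N(0,\Sigma^{-1})$, and put $S=E^TE$.*

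*(a) If $i\notin\mathcal I$, then $a_i^T\Sigma^{-1}a_i$ and $v_i^TSv_i$ have the same law.*

*(b) With respect to $d^*S$, the density of $S$ is proportional to*
$$\mathcal D(S)=(\det S)^{k/2}\,e^{-\varepsilon\operatorname{tr}S/2}\,h(S)\prod_{j\in\mathcal I}(1+v_j^TSv_j)^{-1/2},$$
*where $h>0$ satisfies*
$$h(tS)\le h(S)\quad(t\ge1),\qquad h(S')\ge\Big(\frac{\det S}{\det S'}\Big)^{r/2}h(S)\quad(S'\succeq S).\tag{4.4}$$

*Proof.* (a) Given all the $g_j$, the variable $g_i^TEv_i$ is centered Gaussian with variance $a_i^T\Sigma^{-1}a_i$. Given $E$, which is independent of $g_i$, it is centered Gaussian with variance $v_i^TSv_i$. Computing its characteristic function in both ways shows that the two variances have the same Laplace transform.

(b) The density of $E$ is proportional to
$$e^{-\varepsilon\|E\|_F^2/2}\ \mathbb E\Big[(\det\Sigma)^{1/2}\prod_{j\in\mathcal I}e^{-(g_j^TEv_j)^2/2}\Big].$$
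Absorb each factor of the product into the law of $g_j$. The expectation becomes $h\prod_j(1+\|Ev_j\|^2)^{-1/2}$. Here $h$ is the mean of $(\det\Sigma)^{1/2}$ when the $g_j$ are independent centered Gaussians with covariances $(I+Ev_jv_j^TE^T)^{-1}$. By orthogonal invariance, $h$ depends only on $S$. The map $E\mapsto E^TE$ carries Lebesgue measure to a multiple of $(\det S)^{k/2}d^*S$ [18, Theorem 2.1.14]. This gives $\mathcal D$.

As a function of one $g_j$, the quantity $(\det\Sigma)^{1/2}$ is a positive multiple of $(1+g_j^THg_j)^{1/2}$ with $H\succeq0$, so it is convex. By Jensen's inequality, its mean does not decrease when the covariances increase. This proves the first inequality in (4.4).

For the second, take $E=\binom{S^{1/2}}{0}$ and $R=\operatorname{diag}(S'^{1/2}S^{-1/2},I_{k-r})$. Then $R^TR\succeq I$ and $(RE)^TRE=S'$. Under the law that defines $h(S')$, the vector $\tilde g_j=R^Tg_j$ has covariance
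$$\big((R^TR)^{-1}+Ev_jv_j^TE^T\big)^{-1}\succeq(I+Ev_jv_j^TE^T)^{-1}.$$
The quadratic form of $\Sigma(g)$ at $RY$ is at least that of $\Sigma(\tilde g)$ at $Y$, for every $Y\in\mathbb R^{k\times r}$. Hence $(\det R)^{2r}\det\Sigma(g)\ge\det\Sigma(\tilde g)$. Taking square roots and means completes the proof. ∎

We cannot evaluate $h$. However, (4.4) shows that it acts like a change of at most about $r^2$ in the block size, and this yields bounds in both directions.

**Lemma 4.2.** *For $N\succ0$ put*
$$\Phi(N)=\sum_{j=1}^n\frac{N^{1/2}v_jv_j^TN^{1/2}}{1+v_j^TNv_j}.$$
*Let $\beta\ge0$, $t>1$ and $\mathsf b=2^{r(r+1)/2}\big(2/(1+t)\big)^\beta$. For every index $i$:*

*(a) if $\Phi(N)\preceq(k-r^2-2-2\beta)I$, then $\mathbb P\{\cot^2\theta_i<v_i^TNv_i/t\}\le\mathsf b$;*

*(b) if $\Phi(N)\succeq(k+r^2+2+2\beta)I$, then $\mathbb P\{\cot^2\theta_i>t\,v_i^TNv_i\}\le\mathsf b$.*

*Proof.* Replacing each $v_j$ by $N^{1/2}v_j$ leaves $\mathcal K$ unchanged, so we may assume $N=I$. Apply Lemma 4.1 with $\mathcal I=\{j:j\ne i\}$. By (4.1),
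$$a_i^T\Sigma^{-1}a_i=\sup_{Y\ne0}\frac{\langle a_i,Y\rangle^2}{\varepsilon\|Y\|_F^2+\sum_{j\ne i}\langle a_j,Y\rangle^2}\ \uparrow\ \cot^2\theta_i\qquad(\varepsilon\downarrow0).$$
It therefore suffices to bound the probability that $S$ has an eigenvalue below $1/t$ in case (a), or above $t$ in case (b). We do so by moving such matrices to points of higher density.

Let $\psi>0$ be a function such that $\psi(1)=1$ and both $\psi(s)$ and $s/\psi(s)$ are nondecreasing. Put $S'=\psi(S)$ and $Z=\log S'-\log S$. We claim that for every $v$,
$$\log\frac{1+v^TS'v}{1+v^TSv}\le\frac{v^TZv}{1+\|v\|^2}.\tag{4.5}$$
Let $s_1,\dots,s_r$ be the eigenvalues of $S$, and let $s_0=1$. Give these numbers probabilities $\omega_l$, proportional to $1$ for $l=0$ and to the squared eigenvector coordinates of $v$ for $l\ge1$. Chebyshev's sum inequality and Jensen's inequality give
$$\frac{\sum\omega_ls_l}{\sum\omega_l\psi(s_l)}\ge\sum\omega_l\frac{s_l}{\psi(s_l)}\ge\exp\sum\omega_l\log\frac{s_l}{\psi(s_l)},$$
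which is (4.5).

(a) Write $\kappa=k-r^2-2-2\beta$. Take $\psi(s)=\max\{s,(1+s)/2\}$ and $\Delta=\det S'/\det S\ge1$. The matrix $S'$ is the midpoint of $S$ and its Frobenius projection onto the convex set $\{S\succeq I\}$. That projection is monotone and Lipschitz. So $S\mapsto S'$ is Lipschitz, and it shrinks no distance by more than a factor of two. It is thus injective, and its Jacobian with respect to $d^*S$ is at least $2^{-r(r+1)/2}\Delta^{-(r+1)/2}$ almost everywhere.

By (4.4), (4.5) and $\operatorname{tr}(S'-S)\le r/2$,
$$\mathcal D(S')\ge e^{-\varepsilon r/4}\Delta^{(k-\kappa-r)/2}\,\mathcal D(S).$$
Together with the Jacobian, the exponent of $\Delta$ is $(k-\kappa-2r-1)/2\ge\beta$. On the event $\Omega$ that $S$ has an eigenvalue below $1/t$, we have $\Delta\ge(1+t)/2$. The image of $\Omega$ has probability at most one, so changing variables gives $\mathbb P(\Omega)\le e^{\varepsilon r/4}\mathsf b$. Let $\varepsilon\downarrow0$.

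(b) Write $\kappa=k+r^2+2+2\beta$. Take $\psi(s)=\min\{s,2s/(1+s)\}$ and $\Delta=\det S/\det S'\ge1$. This is the previous map conjugated by inversion, so the same Jacobian bound holds. Since $S'\preceq S\preceq\Delta S'$, (4.4) gives
$$h(S')\ge h(\Delta S')\ge\Delta^{-r(r-1)/2}h(S).$$
Omitting the index $i$ lowers $\Phi$ by at most $I$. As $Z\preceq0$, inequality (4.5) yields
$$\mathcal D(S')\ge\Delta^{(\kappa-1-k-r(r-1))/2}\,\mathcal D(S).$$
With the Jacobian, the exponent is $\beta$. If $S$ has an eigenvalue above $t$, then $\Delta\ge(1+t)/2$, and we conclude as before. ∎

From now on we assume (A1)–(A3). The next lemma says that $\mathcal K$ differs from the leading $m$-dimensional eigenspace only near the index $m$.

**Lemma 4.3.** *The following statements hold for the angles $\theta_j$, and also for the angles $\theta_j'$.*

*(a) For each $\eta>0$ there is $c>0$ such that, for large $k$,*
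$$\mathbb E\Big[\sum_{\lambda_j>\lambda_*+\eta}\sin^2\theta_j+\sum_{\lambda_j<\lambda_*-\eta}\cos^2\theta_j\Big]\le e^{-cq}.$$

*(b) Let $\delta_w=\sum_{j\le m-w}\sin^2\theta_j+\sum_{j>m+w}\cos^2\theta_j$. If $\inf q/k>0$, then $\lim_{w\to\infty}\limsup_{k\to\infty}\mathbb E\,\delta_w=0$.*

*Proof.* Let $s=r(r^2+7)$. For either sign, $\frac1m\sum_{l\le m\pm s}\log(\phi_l^TB\phi_l)$ converges to $G$ uniformly on compact sets. It therefore has a stationary point $B_\pm\to I$ on $\mathcal B$. Stationarity says that the unit vectors $x_l$ in the directions $B_\pm^{1/2}\phi_l$ satisfy
$$\sum_{l\le m\pm s}x_lx_l^T=\big(k\pm(r^2+7)\big)I.$$
Put $z_l=v_l^TB_\pm v_l$, which lies between $cf_l^2$ and $Cf_l^2$. Then
$$\Phi(\alpha B_\pm)=\sum_l\frac{\alpha z_l}{1+\alpha z_l}\,x_lx_l^T.$$
With the minus sign and $\alpha^{-1}=\sum_{l>m-s}z_l$, this matrix is at most $(k-r^2-6)I$. With the plus sign and $\alpha=\sum_{l\le m+s}z_l^{-1}$, it is at least $(k+r^2+6)I$. Integrating the tails in Lemma 4.2 with $\beta=2$ gives
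$$\mathbb E\sin^2\theta_j\le\frac{C}{f_j^2}\sum_{l>m-s}f_l^2\quad(j\le m),\qquad \mathbb E\cos^2\theta_j\le Cf_j^2\sum_{l\le m+s}\frac1{f_l^2}\quad(j>m).\tag{4.6}$$
Deleting $\lambda_i$ does not change $\nu$. So (4.6) also holds for $\theta_j'$, with $s+1$ in place of $s$.

Since $\lambda_{m\pm(s+1)}\to\lambda_*$, the expectation in (a) is at most $Cn^2e^{-cq}$. As $\log n=o(q)$, this proves (a).

For (b), the geometric sums arising from (4.2) have ratios bounded away from one. By (4.2), (4.3) and (4.6),
$$\mathbb E\,\delta_w\le Ce^{-(cw-C)q/m}+o(1)$$
for each fixed large $w$, with $c$ and $C$ independent of $w$. This proves (b). ∎

The next lemma explains the appearance of $\Pi$. A vector polynomial $E\phi(t)$ that satisfies all but boundedly many of the $m$ conditions $g_j^TE\phi(\lambda_j)=0$ has squared length nearly proportional to $\Pi(t)$.

**Lemma 4.4.** *Fix $d\ge1$. Let $\mathcal I\subset\{1,\dots,m\}$ have $m-d$ elements, and let*
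$$\mathcal N=\{E:\ g_j^TE\phi_j=0\text{ for all }j\in\mathcal I\}.$$
*Then $\sup\{\|rE^TE-I\|:E\in\mathcal N,\ \|E\|_F=1\}\to0$ in probability.*

*Proof.* The case $r=1$ is trivial, so let $r\ge2$. Almost surely $\dim\mathcal N=d$. Apply Lemma 4.1 with $\varepsilon=1$ and the vectors $\sqrt T\phi_j$. As $T\to\infty$, the matrix $\Sigma^{-1}$ tends to the projector onto $\mathcal N$. So the resulting matrix $S_T$ converges in law to $S=E^TE$, where $E$ is a standard Gaussian vector of $\mathcal N$.

Write a positive definite matrix as $S=\sigma e^Z$ with $\operatorname{tr}Z=0$, and set
$$G_k(Z)=\frac1m\sum_{j\in\mathcal I}\log\frac{\phi_j^Te^Z\phi_j}{\|\phi_j\|^2}.$$
This function vanishes at $0$, is convex along rays, and is at most $\|Z\|$. Fix $\delta>0$. On the sphere $\|Z\|=\delta$ it converges uniformly to $G(e^Z)-G(I)>0$. Hence there is $c_1>0$ such that $G_k(Z)\ge c_1\|Z\|$ for $\|Z\|\ge\delta$ and large $k$.

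Up to normalization, the Lebesgue density of $S_T$ is
$$(\det S)^{-(r+1)/2}e^{-\operatorname{tr}S/2}\,\frac{h_T(S)}{h_T(I)}\cdot(\det S)^{k/2}\prod_{j\in\mathcal I}\Big(\frac{T^{-1}+\phi_j^TS\phi_j}{\|\phi_j\|^2}\Big)^{-1/2}.\tag{4.7}$$
As $T\to\infty$, the part after the dot increases to $\sigma^{d/2}e^{-mG_k(Z)/2}$.

Fix $R>1$ and consider the bounded open set $\Omega=\{\|Z\|>\delta,\ R^{-1}<\operatorname{tr}S<R\}$. On $\Omega$ we have $e^{-\|Z\|}/(rR)\le\sigma\le R$ and $S\preceq RI$. By (4.4), $h_T(S)\le(R/\sigma)^{r^2/2}h_T(I)$. Thus, for large $k$, (4.7) is at most
$$Ce^{C\|Z\|-c_1m\|Z\|/2}\le Ce^{-c_1m\delta/4}\quad\text{on }\Omega.$$

On the fixed set $\{I\prec S\prec e^{c_1\delta/4}I\}$, we have $\|Z\|\le c_1\delta/4$, and (4.4) gives $h_T(S)\ge c\,h_T(I)$. The integral of (4.7) over this set therefore has lower limit at least $ce^{-c_1m\delta/8}$ as $T\to\infty$. Dividing the two estimates,
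$$\mathbb P(S\in\Omega)\le\liminf_{T\to\infty}\mathbb P(S_T\in\Omega)\le Ce^{-c_1m\delta/8}.$$

The trace of $S$ has the $\chi^2_d$ law, and $\delta$ and $R$ are arbitrary. It follows that $rE^TE-\|E\|_F^2I\to0$ in probability. Given $\mathcal N$, each entry of this matrix is a quadratic form in a standard Gaussian vector of dimension $d$. By compactness, a quadratic form of norm one exceeds some $c(d)>0$ in modulus with probability at least $1/2$. So the norms of these forms tend to zero in probability. ∎

Our last lemma shows that the Rayleigh–Ritz step asymptotically loses nothing.

**Lemma 4.5.** *Under (A1)–(A4), the ratios*
$$\frac{\sin\angle(u_i,y_i)}{\sin\theta_i},\qquad\frac{\|Ay_i-\mu_iy_i\|}{(\lambda_i-\lambda_*)\sin\theta_i},\qquad\frac{\lambda_i-\mu_i}{(\lambda_i-\lambda_*)\sin^2\theta_i}$$
*converge to $1$ in probability.*

*Proof.* Choose $\eta_0>0$ with $\lambda_i\ge\lambda_*+3\eta_0$, and let $0<\eta\le\eta_0$. Let $P_+$ and $P_-$ be the spectral projectors of $A$ for $(\lambda_*+\eta,\infty)$ and $(-\infty,\lambda_*-\eta)$. By Lemma 4.3(a), with probability tending to one, the three quantities
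$$\|(I-P)P_+\|,\qquad\|P_-P\|,\qquad\sum_{\lambda_j<\lambda_*-\eta}\cos^2\theta_j'$$
are at most $\epsilon=e^{-cq}$. We work on this event. Splitting $A-\lambda_*I$ into its three spectral parts gives $\|(I-P)AP\|\le\eta+C\epsilon$.

Put $e=(I-P)u_i$, so that $\|e\|=\sin\theta_i\le\epsilon$. Write $u_i=\alpha y_i+e+e'$, where $e'=\sum_{l\ne i}(u_i^Ty_l)y_l$. The residuals $\mathsf r_l=Ay_l-\mu_ly_l$ are orthogonal to $\mathcal K$, so
$$(\lambda_i-\mu_l)\,u_i^Ty_l=e^T\mathsf r_l=e^TAy_l .$$
The indices with $|\mu_l-\lambda_i|\ge\eta_0$ therefore contribute at most $(\eta+C\epsilon)^2\|e\|^2/\eta_0^2$ to $\|e'\|^2$.

Now let $l\ne i$ and $|\mu_l-\lambda_i|<\eta_0$. Then $\lambda_l\ge\mu_l>\lambda_*+2\eta_0$. The minimax principle, applied to $P\operatorname{span}(u_1,\dots,u_l)$, gives $\mu_l\ge\lambda_l-C\epsilon$. By (A4), $|\lambda_i-\mu_l|\ge\gamma_i/2$.

The vector $z=(I-P_+)y_l$ satisfies $\|(I-P)z\|\le\epsilon$. Hence
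$$\eta_0\|z\|^2\le z^T(\mu_lI-A)y_l=-z^T\mathsf r_l\le C\epsilon .$$
Consequently $\|\mathsf r_l\|=\|(I-P)A(P_+y_l+z)\|\le C\sqrt\epsilon$. These indices contribute at most $Cm\epsilon\gamma_i^{-2}\|e\|^2=o(\|e\|^2)$. Since $\eta$ is arbitrary, $\|e'\|/\|e\|\to0$ in probability. This proves the first assertion, and also $|\alpha|\to1$.

Next we locate $e$ in the spectrum. We have $\|P_+e\|\le\epsilon\|e\|$. Let $\Sigma_0=\sum_{l\ne i}a_la_l^T$ and $\zeta=a_i^T\Sigma_0^{-1}a_i=\cot^2\theta_i$. For $j\ne i$, the Sherman–Morrison formula and the Cauchy–Schwarz inequality give
$$(u_j^Te)^2=\frac{(a_j^T\Sigma_0^{-1}a_i)^2}{(1+\zeta)^2}\le\frac{\zeta\cos^2\theta_j'}{(1+\zeta)^2}\le\|e\|^2\cos^2\theta_j' .$$
Thus $\|P_-e\|^2\le\epsilon\|e\|^2$. As $\eta$ is arbitrary, $\|(A-\lambda_*I)e\|/\|e\|\to0$ in probability. The other two assertions now follow from the identities
$$\alpha\,\mathsf r_i=(I-P)(\lambda_iI-A)(e+e'),\qquad \alpha^2(\lambda_i-\mu_i)=(e+e')^T(\lambda_iI-A)(e+e').\qquad∎$$

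### 4.3. Main Results

For positive random variables, write $U_k\simeq V_k$ if the Prokhorov distance between the laws of $\log U_k$ and $\log V_k$ tends to zero. Equivalently, they can be realized on one probability space so that $U_k/V_k\to1$ in probability. Let $\tau>0$ be the solution of
$$\sum_{j=1}^n\frac{f_j^2}{f_j^2+\tau}=m.\tag{4.8}$$

**Theorem 4.6.** *Under (A1)–(A3),*
$$\tan\theta_i\simeq c_p(\lambda_i)\tan\hat\theta_i .$$
*If in addition $q/k\to0$, then $f_i\tan\theta_i/(c_p(\lambda_i)\sqrt\tau)\to1$ in probability.*

*Proof.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $q/k\to0$.* Put $\ell_j=f_j^2/(f_j^2+\tau)$ and
$$M=\sum_{j\le m}(1-\ell_j)=\sum_{j>m}\ell_j,\qquad L=\sum_j\ell_j(1-\ell_j).$$
We have $\tau^{1/(2q)}\to\rho(\lambda_*)$. Otherwise, along a subsequence, either $\ell_j\ge1-e^{-cq}$ for all $j\le m+1$, or $\ell_j\le e^{-cq}$ for all $j\ge m$. Both contradict (4.8). It follows that for every $\eta>0$,
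$$\sum_{\lambda_j>\lambda_*+\eta}(1-\ell_j)+\sum_{\lambda_j<\lambda_*-\eta}\ell_j\to0.\tag{4.9}$$
Since $\nu$ is atomless, (4.9) gives $M=o(m)$.

For fixed $w$, (4.3) gives $\ell_j-\ell_m\to0$ when $|j-m|\le w$. So $2M\ge w-o(1)$, and $M\to\infty$. Also, either $\ell_j\ge1/2$ for all $j\le m$, or $\ell_j\le1/2$ for all $j>m$. Hence $M/2\le L\le2M$, and so
$$L\to\infty,\qquad L=o(m).$$

Fix $\alpha>0$ with $\alpha\ne1$. For $z$ in a compact subset of $(0,\infty)$, we have $\log(1-\ell+\ell z)=\ell\log z+O(\ell(1-\ell))$. Therefore
$$\frac1m\sum_j\log\big(1-\ell_j+\ell_j\,\alpha\,\phi_j^TB\phi_j\big)\to G(B)+\log\alpha$$
uniformly on compact subsets of $\mathcal B$. Let $B_k\to I$ be stationary points of the left side. Stationarity says that $N=\alpha B_k/\tau$ satisfies $\Phi(N)=\kappa I$ for some $\kappa$. Taking traces and using (4.8),
$$r(\kappa-k)=\sum_j\ell_j(1-\ell_j)\frac{z_j-1}{1-\ell_j+\ell_jz_j},\qquad z_j=\alpha\,\phi_j^TB_k\phi_j .$$
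By (4.9), the eigenvalues outside any fixed neighborhood of $\lambda_*$ contribute $o(1)$. Near $\lambda_*$, the number $z_j$ is close to $\alpha$, because $\Pi(\lambda_*)=1$. Since $L\to\infty$, the difference $\kappa-k$ tends to $+\infty$ if $\alpha>1$ and to $-\infty$ if $\alpha<1$.

Lemma 4.2 now applies with $\beta\to\infty$, and $v_i^TNv_i=(\alpha+o(1))f_i^2\Pi(\lambda_i)/\tau$. Taking $\alpha$ and $t$ close to $1$ shows that
$$\frac{\tau\cot^2\theta_i}{f_i^2\,\Pi(\lambda_i)}\to1\quad\text{in probability}.$$
The same holds for Algorithm 2, with $\Pi=1$ and the same $\tau$. This settles Case 1 and the last assertion of the theorem.

*Case 2: $\inf q/k>0$.* For an index set $J$ of size $m$, let $D_J=\det(a_j:j\in J)^2$. The Cauchy–Binet formula and the matrix determinant lemma give
$$\cos^2\theta_j=\frac{\sum_{J\ni j}D_J}{\sum_JD_J},\qquad\tan^2\theta_i=\frac{\sum_{J\not\ni i}D_J}{\sum_{J\ni i}D_J}.\tag{4.10}$$
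The first formula also holds for $\theta_j'$, with both sums restricted to $J\not\ni i$.

Fix $w\ge1$. Put $\mathcal I=\{1,\dots,m-w\}\setminus\{i\}$ and $\mathcal W=\{m-w+1,\dots,m+w\}$. Let $T_w$ be the second ratio in (4.10), with both sums restricted to the sets $J$ satisfying $\mathcal I\subset J\subset\{1,\dots,m+w\}$.

Let $\delta_w$ and $\delta_w'$ be the sums of Lemma 4.3(b) for the two families of angles. By a union bound, the restriction keeps at least a fraction $1-\delta_w'$ of the numerator and at least a fraction $1-\delta_w$ of the denominator. Thus
$$(1-\delta_w')\tan^2\theta_i\le T_w,\qquad(1-\delta_w)\,T_w\le\tan^2\theta_i.\tag{4.11}$$

Let $\mathcal N$ be the space of Lemma 4.4 for this $\mathcal I$; it has dimension $w+1$. Choose an orthonormal basis of $\mathcal N$ that depends only on $(g_j)_{j\in\mathcal I}$. Let $b_j\in\mathbb R^{w+1}$ be the coordinates of the projection of $g_j\phi_j^T$ onto $\mathcal N$. The Gram determinant of $(a_j)_{j\in\mathcal I}$ cancels from $T_w$, leaving
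$$T_w=\frac{\sum_{J\subset\mathcal W,\ |J|=w+1}\det(f_jb_j:j\in J)^2}{\sum_{J\subset\mathcal W,\ |J|=w}\det(f_jb_j:j\in J\cup\{i\})^2}.\tag{4.12}$$

Given $(g_j)_{j\in\mathcal I}$, the $2w+1$ vectors in (4.12) are independent centered Gaussians. The covariance of $b_j$ is the quadratic form $E\mapsto\|E\phi_j\|^2$ on $\mathcal N$. By Lemma 4.4, it differs from $\Pi(\lambda_j)I/r$ by a term that tends to zero in probability. Also, $\Pi(\lambda_j)\to1$ for $j\in\mathcal W$. Hence the joint law of
$$\sqrt r\,b_j\quad(j\in\mathcal W),\qquad\sqrt r\,c_p(\lambda_i)\,b_i$$
converges in total variation to that of independent standard Gaussian vectors. For Algorithm 2, the vectors $b_j$ have exactly this standard law.

The ratio (4.12) is unchanged by a common scaling of all the vectors, and it is homogeneous of degree $-2$ in $b_i$. So the total variation distance between $T_w$ and $c_p(\lambda_i)^2\,\hat T_w$ tends to zero. Apply (4.11) to both algorithms and let $w\to\infty$. Lemma 4.3(b) completes the proof. ∎

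**Theorem 4.7.** *Under (A1)–(A4),*
$$\sin\angle(u_i,y_i)\simeq c_p(\lambda_i)\sin\angle(u_i,\hat y_i),$$
$$\|Ay_i-\mu_iy_i\|\simeq c_p(\lambda_i)\,\|A\hat y_i-\hat\mu_i\hat y_i\|,\qquad\lambda_i-\mu_i\simeq c_p(\lambda_i)^2(\lambda_i-\hat\mu_i).$$

*Proof.* By Lemma 4.3(a), $\theta_i$ and $\hat\theta_i$ tend to zero in probability, so sines may replace tangents in Theorem 4.6. Now apply Lemma 4.5 to both algorithms. ∎

In the two extreme regimes the error itself is explicit.

**Corollary 4.8.** *Assume (A1)–(A4). Suppose also that, for a constant $\sigma>0$, $m(\lambda_j-\lambda_{j+1})\to\sigma$ whenever $j/m\to1$. Define $\xi_k$ by*
$$\sin\angle(u_i,y_i)=\xi_k\,c_p(\lambda_i)\Big(\frac{\rho(\lambda_{m+1})}{\rho(\lambda_i)}\Big)^q .$$
*If $q/k\to0$, then $\xi_k\to1$ in probability. If $q/k\to\infty$, then $\xi_k$ converges in law to the modulus of a standard Cauchy variable.*

*Proof.* By Lemma 4.5 we may work with $\tan\theta_i$. Put $x_k=2q\sigma\rho'(\lambda_*)/(m\rho(\lambda_*))$.

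Suppose $q/k\to0$. Then $x_k\to0$, and $\log(f_{m+l}^2/f_{m+1}^2)=-lx_k+o(1)$ uniformly for bounded $lx_k$. For fixed $t>0$, Riemann sums, with tails controlled by (4.2), give
$$x_k\Big(\sum_j\frac{f_j^2}{f_j^2+tf_{m+1}^2}-m\Big)\to\int_0^\infty\Big(\frac1{1+te^x}-\frac1{1+e^x/t}\Big)dx=-\log t.$$
The limit changes sign at $t=1$. So $\tau/f_{m+1}^2\to1$, and Theorem 4.6 applies.

Suppose $q/k\to\infty$. Then $f_{j+1}/f_j\to0$ on $\mathcal W$, so one term dominates each sum in (4.12). For standard Gaussian vectors $b_j$, the quantity $f_i^2T_w/f_{m+1}^2$ tends to $(b_{m+1}^Tx)^2/(b_i^Tx)^2$. Here $x$ is a unit vector orthogonal to $b_{m-w+1},\dots,b_m$. The limit is the square of a ratio of independent standard normal variables, for every $w$. Case 2 of Theorem 4.6 now gives the claim. ∎

## 5. Size of the Error Ratio

### 5.1. One Augmentation Block

For $p=1$, the polynomial $\Pi(t)$ is a multiple of $|t-z|^2$, with $z$ in the upper half-plane. Equation (3.1) and the definition of $c_1$ become
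$$\int\frac{t-z}{t-\bar z}\,d\nu(t)=0,\qquad c_1(\lambda)=\frac{|\lambda_*-z|}{|\lambda-z|}.$$
Thus $z$ is the conformal barycenter [19] of the limit distribution of the leading $2k$ eigenvalues.

If these eigenvalues are evenly spaced, an affine change of variable makes $\nu$ uniform on $[-1,1]$. By symmetry $z=\sqrt{-1}/\alpha$ for some $\alpha>0$. The equation reduces to $\alpha=2\arctan\alpha$, so $\alpha\approx2.3311$ and
$$c_1(\lambda_i)=\sqrt{\frac{1+\alpha^2}{1+\alpha^2(1-i/k)^2}}+o(1).$$
With half the filtering work, ARR asymptotically loses nothing on $u_1$ and loses a factor of about $2.5366$ on $u_k$.

### 5.2. Many Augmentation Blocks

Wen and Zhang also consider keeping $m$ fixed while lowering $k$ and raising $p$. In our framework this corresponds to fixing $\nu$ and $\lambda_*$ and letting $p$ grow, after the limit $k\to\infty$. Let $U(x)=\int\log|x-t|\,d\nu(t)$.

**Proposition 5.1.** *If $U(\lambda)$ and $U(\lambda_*)$ are finite, then*
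$$\lim_{p\to\infty}\frac1p\log c_p(\lambda)=U(\lambda_*)-U(\lambda).$$

*Proof.* Both sides are invariant under affine changes of variable. So we may assume $|x-t|\le1$ for $x\in\{\lambda,\lambda_*\}$ and $t\in\operatorname{supp}\nu$.

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\omega=r\nu/\Pi$. By (3.1), $\Pi=\sum_{l\le p}\pi_l^2$. The measure $\omega_p=(\sum_{l<p}\pi_l^2)\,\omega$ therefore has mass $p$ and satisfies $\omega_p\le r\nu$. For a function $g$, put
$$H(g)=\Big[\int g\,\pi_l\pi_{l'}\,d\omega\Big]_{l,l'<p},\qquad\text{so that}\quad\operatorname{tr}H(g)=\int g\,d\omega_p .$$

Let $g_x(t)=(t-x)^2$. The number $1/\Pi(x)$ is the minimum of $\int Q^2d\omega$ over polynomials $Q$ of degree at most $p$ with $Q(x)=1$. This is the squared distance from $1$ to the span of the functions $(t-x)\pi_l$, $l<p$. It equals the Gram determinant of these functions together with $1$, divided by $\det H(g_x)$. The first determinant does not depend on $x$, because the basis is triangular with leading coefficients independent of $x$. Hence
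$$c_p(\lambda)^2=\det H(g_{\lambda_*})/\det H(g_\lambda),$$
and it remains to show that $p^{-1}\log\det H(g_x)\to2U(x)$.

Jensen's inequality, applied in an eigenbasis of $H(g_x)$, gives
$$\log\det H(g_x)\ge\int\log g_x\,d\omega_p\ge2rU(x).$$

For the upper bound, let $g=g_x+\eta$ with $\eta>0$. Multiplication by $g$ couples the polynomials of degree below $p$ to their orthogonal complement through an operator of rank at most two. So $\operatorname{tr}H(g)^l-\operatorname{tr}H(g^l)$ is bounded in $p$ for each fixed $l$. Approximate the logarithm uniformly by polynomials on $[\eta,1+\eta]$, and recall that $r\nu-\omega_p$ is a probability measure. We obtain
$$p^{-1}\log\det H(g)\to\int\log g\,d\nu .$$
Since $H(g_x)\preceq H(g)$, letting $\eta\downarrow0$ finishes the proof. ∎

As an example, take the spectrum $\lambda_j=\lambda^*-(\lambda^*-\lambda_*)(j/m)^{2/d}$ for $j\le2m$, which follows Weyl's law in dimension $d$. In the variable $x=(\lambda^*-\lambda)/(\lambda^*-\lambda_*)$, the measure $\nu$ has distribution function $x^{d/2}$ on $[0,1]$. Integration by parts gives
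$$\lim_{p\to\infty}\frac1p\log c_p(\lambda^*)=\frac2d-\int_0^1\frac{1-x^{d/2}}{1-x}\,dx .$$
The right side decreases in $d$ and vanishes at $d=2$.

| $d$ | $1$ | $2$ | $3$ |
|---|---|---|---|
| $\lim_{p\to\infty}c_p(\lambda^*)^{1/p}$ | $4$ | $1$ | $4/e^2\approx0.54$ |

For $d=3$ and large $p$, ARR thus approximates the top eigenvector more accurately than the guard-vector method, while filtering $p+1$ times fewer vectors. For $d=1$ it loses a factor exponential in $p$.

## 6. Concluding Remarks

Under (A1)–(A4), replacing guard vectors by $p$ Krylov blocks changes the law of the error of a Ritz vector by a deterministic factor. This factor stays bounded as the block grows. It is set by the distribution of the leading eigenvalues, and it is the same whether the error concentrates or stays random.

The results concern the first projection after a Gaussian start, since later outer iterations begin from blocks that are no longer Gaussian. They assume exact arithmetic, and rounding limits the gain from augmentation once the components along $u_{k+1},\dots,u_m$ fall below working precision. Finally, Lemma 4.2 is nonasymptotic, but we have not proved a rate of convergence in Theorem 4.7.

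## References

1. Z. Wen and Y. Zhang, *Block algorithms with augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, arXiv:1507.06078, 2015.
2. Z. Wen and Y. Zhang, *Accelerating convergence by augmented Rayleigh–Ritz projections for large-scale eigenpair computation*, SIAM J. Matrix Anal. Appl. 38 (2017).
3. H. Liu, Z. Wen, C. Yang and Y. Zhang, *Block algorithms with augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, J. Comput. Math. 37 (2019), 889–915.
4. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).
5. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, *Precise expressions for random projections: low-rank approximation and randomized Newton*, NeurIPS, 2020.
6. C. Wang and A. Townsend, *Beyond singular value gaps in randomized subspace approximation*, arXiv:2603.01191, 2026.
7. R. A. Meyer, C. Musco and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, SODA, 2024.
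8. T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao, *Does block size matter in randomized block Krylov low-rank approximation?*, arXiv:2508.06486, 2025.
9. N. Shao, *A structural bound for cluster robustness of randomized small-block Lanczos*, arXiv:2507.10144, 2025.
10. D. Kressner and N. Shao, *Sharp bounds for cluster robustness of randomized small-block Lanczos methods*, arXiv:2612.20030, 2026.
11. Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal. 17 (1980).
12. F. Benaych-Georges and R. Couillet, *Spectral analysis of the Gram matrix of mixture models*, ESAIM Probab. Stat. 20 (2016).
13. A. Montanari and B. Saeed, *Variational formulas for the spectrum of block Wishart matrices*, arXiv:2606.27774, 2026.
14. D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. 15 (1987).
15. C. Auderset, C. Mazza and E. A. Ruh, *Angular Gaussian and Cauchy estimation*, J. Multivariate Anal. 93 (2005).
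16. S. K. Donaldson, *Some numerical results in complex differential geometry*, Pure Appl. Math. Q. 5 (2009).
17. R. J. Berman, S. Boucksom, V. Guedj and A. Zeriahi, *A variational approach to complex Monge–Ampère equations*, Publ. Math. IHÉS 117 (2013).
18. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
19. A. Douady and C. J. Earle, *Conformally natural extension of homeomorphisms of the circle*, Acta Math. 157 (1986).
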